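# Delayed Post-serving Contexts and Corrupted Preferences Do Not Add: Minimax Regret for Linear Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dueling bandit with post-serving contexts, part of each arm's feature vector is revealed only after play. Oh (2026) bounded the regret by a sum of separate terms for learning, corruption and delay, and asked what happens when the post-serving contexts are themselves delayed. We show that the additive form then fails for every algorithm.

Let the post-serving map be $\beta$-Hölder in dimension $d_x$, with $\beta\le1$, and put $p=d_x/\beta$ and $a=1/(p+2)$. Suppose labels arrive promptly and at most $\mathcal C$ are flipped. For every sequence $\tau$ of post-serving delays, the minimax regret is, up to logarithmic factors,
$$T^{1-a}+\mathcal C+\max_{N\ge1}\min\Big\{N\mathcal C,\ \sqrt{\mathcal C\,N^{-1/p}\,n_\tau(N)}\Big\},$$
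where $n_\tau(N)$ is the largest number of distinct rounds pending at $N$ chosen times. Delay alone is free and corruption alone costs $\mathcal C$, but together they can cost polynomially more. An additive guarantee is attainable exactly when $p=1$ under stochastic delays, and exactly when $p\le2$ under an adversarial delay budget.

## 1. Introduction

A platform that learns from comparisons often receives two kinds of feedback. The user says which option was better, and the platform's own logs record how each option performed. Wang et al. (2023) call the logged features *post-serving contexts*. A user's verdict is quick but can be faked. Logs are harder to fake but may be processed much later.

Oh (2026) studies linear dueling bandits in which labels are delayed and corrupted, while post-serving contexts arrive at once. For fixed dimension, the regret bound there is
$$\widetilde O\big(T^{1-a}+\mathcal C+\mathcal D\big).\tag{1}$$
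Here $t^{-a}$ is the rate at which the post-serving map can be learned. The term $\mathcal D$ is the mean delay $\mu_\tau$, or the square root of the total delay $\Lambda$. That paper leaves open both an extension to delayed post-serving contexts and a lower bound that reflects the learnability of the map.

We address both questions for Hölder maps, one of the three classes that paper lists. Table 1 gives the resulting rates.

**Table 1.** Minimax regret with prompt labels, up to logarithms. Each entry is added to $T^{1-a}+\mathcal C$, and $\Psi_\infty=\mathcal C^{\frac{p+1}{2p+1}}T^{\frac p{2p+1}}$.

| Post-serving delay | Corruption | Additional regret |
|---|---|---|
| Arbitrary | No | $0$ |
| None | Yes | $0$ |
| Stochastic, mean $\mu_\tau$ | Yes | $\min\{\Psi_\infty,\ (\mathcal C\,\mu_\tau^{1/p}\,T^{1-1/p})^{1/2}\}$ |
| Budget $\Lambda$, $p\ge2$ | Yes | $\min\{\Psi_\infty,\ (\mathcal C\,\Lambda^{1/p}\,T^{1-2/p})^{1/2}\}$ |
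| Budget $\Lambda$, $p\le2$ | Yes | $\min\{\Psi_\infty,\ \mathcal C^{\frac{p+2}{3p+2}}\Lambda^{\frac p{3p+2}}\}$ |

For example, take Lipschitz maps on the plane and $\mathcal C=\mu_\tau=T^{3/4}$. With either fault alone, the minimax regret is $\widetilde\Theta(T^{3/4})$. With both, it is $\widetilde\Theta(T^{13/16})$.

The reason is that each channel protects against the other's failure. Prompt logs expose false labels, and honest labels replace late logs. When both fail, each new region of context space gives the adversary a period in which it can make a good arm look bad. The learner must guard every region, while the adversary attacks only a few.

Our contributions are as follows.

- **Lower bound.** We prove a bound for every delay sequence. Its interaction term needs only two arms, a known preference parameter and a noiseless scalar post-serving context.
- **Matching algorithm.** Two-Channel Elimination (TCE) attains the bound without any knowledge of the delays.
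- **Limits of additivity.** We determine the values of $p$ for which (1) extends to delayed post-serving contexts. We also show that the term $T^{1-a}$ is necessary in the original model.

## 2. Related Work

**Contextual Dueling Bandits.** Foster and Rakhlin (2020) reduce contextual bandits to online regression, and Saha and Krishnamurthy (2022) do so for duels. Our sampling rule is a version of theirs. Applied directly to corrupted labels, it gives $\widetilde O(T^{1-a}+\sqrt{\mathcal CT})$. We improve this by running it inside a hierarchy of elimination levels in the style of Auer (2002).

**Adversarial Corruption.** Additive bounds are known for linear models (He et al., 2022; Di et al., 2024) and for bounded eluder dimension (Ye et al., 2023). Hiding one good arm among many is the lower-bound idea of Bogunovic et al. (2021). Terms coupling $\mathcal C$ and $T$ appear in Lipschitz bandits (Kang et al., 2023) and in fair smooth contextual bandits (Zhang and Wang, 2026). These models have one feedback channel and no delay.

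**Delayed Feedback.** Delay costs are additive in the linear and generalized linear results of Howson et al. (2023) and Schlisselberg et al. (2026). Levy et al. (2025) treat general function classes. Bar-On and Mansour (2024) unify delay and corruption for non-contextual adversarial bandits through feedback that changes over time.

**Post-serving Contexts and Smoothness.** Wang et al. (2023) and Oh (2026) observe post-serving contexts immediately, and we know of no earlier bound for delayed ones. The rate $T^{1-a}$, its lower-bound construction and elimination over cells are classical in nonparametric bandits (Rigollet and Zeevi, 2010; Perchet and Rigollet, 2013). What is new here is the interaction of delay with corruption, and its tightness.

## 3. Problem Formulation

**Basic Setup.** Let $\mathcal X=\{x\in\mathbb R^{d_x}:\|x\|\le1/4\}$ and $T\ge2$. In round $t$ the learner sees $x_{t,1},\dots,x_{t,K}\in\mathcal X$, with $K\ge2$. It picks arms $a_t,b_t$, which may coincide.

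Arm $k$ has post-serving context $y_{t,k}=\phi_*(x_{t,k})+\epsilon_{t,k}\in\mathbb R^{d_y}$ and feature $z_{t,k}=(x_{t,k},y_{t,k})\in\mathbb R^d$. With $\Delta z_t=z_{t,a_t}-z_{t,b_t}$, the label $l_t\in\{0,1\}$ has mean $g(\langle\Theta_*,\Delta z_t\rangle)$.

**Feedback Corruption.** After seeing the pair and $l_t$, an adversary reports $o_t\in\{0,1\}$ at the end of round $t$. At most $\mathcal C$ reports are false, where the integer $0\le\mathcal C\le T$ is known.

**Post-serving Delay.** The vectors $y_{t,a_t},y_{t,b_t}$ arrive at the end of round $t+\tau_t$. The contexts and $\tau_t$ may depend on the entire past, but are fixed before the learner's draw in round $t$. Define
$$\mathcal H_t=\{s:s+\tau_s\le t\},\qquad\mathcal B_t=\{s:s\le t\le s+\tau_s\},\qquad n_\tau(N)=\max_{t_1,\dots,t_N}\Big|\bigcup_i\mathcal B_{t_i}\Big|.$$
All decisions in $\mathcal B_t$ are made before any post-serving context from $\mathcal B_t$ arrives. The function $n_\tau$ is nondecreasing and subadditive. Put
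$$\Psi_\tau=\max_{N\in\mathbb N}\min\Big\{N\mathcal C,\sqrt{\mathcal CN^{-1/p}n_\tau(N)}\Big\}.$$

**Regret.** Let $z^*(x)=(x,\phi_*(x))$ and $f(x)=\langle\Theta_*,z^*(x)\rangle$. Then $R_T=\sum_tr_t$, where
$$r_t=\max_kf(x_{t,k})-\tfrac12\big(f(x_{t,a_t})+f(x_{t,b_t})\big).$$

## 4. Two-Channel Elimination

**Assumption 4.1.** The link is known. On $[-1,1]$ it satisfies $g(s)+g(-s)=1$, $0<\kappa\le\dot g\le1/2$ and $|\ddot g|\le1$.

**Assumption 4.2.** We have $\|\Theta_*\|\le1$, $\|\phi_*(x)\|\le1/8$ and $\|\phi_*(x)-\phi_*(x')\|\le\|x-x'\|^\beta$ for a known $\beta\in(0,1]$.

**Assumption 4.3.** The noises $\epsilon_{t,k}$ are i.i.d. and centered, with norm at most $1/8$. Their law is unknown.

The logistic link satisfies Assumption 4.1. We set $p=d_x/\beta\ge1$ and $a=1/(p+2)=\beta/(2\beta+d_x)$, the Hölder rate in Oh (2026). Constants may depend on $d,K,\beta,\kappa$. The symbols $\widetilde O$ and $\lesssim$ also hide powers of $\log T$.

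Let $\xi=\langle\Theta_*,(0,\epsilon-\epsilon')\rangle$ for independent noises $\epsilon,\epsilon'$, and let $\psi(s)=2\,\mathbb Eg(s+\xi)-1$. On $[-3/4,3/4]$, this unknown function is odd and satisfies
$$2\kappa\le\psi'\le1,\qquad|\psi(s)-\psi'(0)s|\le s^2.\tag{2}$$
Note that $|f|\le3/8$. In a duel between contexts $x$ and $x'$, the mean of $2l_t-1$ is $P_*(x,x')=\psi(f(x)-f(x'))$.

**Parameters.** Let $J=\lceil c\log T\rceil$ for a large constant $c$, and let $L=\lceil a\log_2T\rceil$. For $0\le\ell\le L$, set
$$h_\ell=2^{-\ell},\qquad\eta_\ell=\frac{\kappa h_\ell}4,\qquad\omega_\ell=\frac{\eta_\ell}{32J},\qquad V_\ell=JT^{1-2a}+16\,\mathcal Ch_\ell.$$
Level $\ell$ partitions $\mathcal X$ into $N_\ell=O(\omega_\ell^{-p})$ cells with $2\,\mathrm{diam}^\beta\le\omega_\ell$. Both $z^*$ and $f$ vary by at most $\omega_\ell$ on a cell.

**Forecasts.** Let $\varepsilon=T^{-a}$, and fix a partition into $O(\varepsilon^{-p})$ cells with $\mathrm{diam}^\beta\le\varepsilon$. Let $\mathcal G$ consist of all functions $\chi(F(x)-F(x'))$ such that:

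- $F$ is constant on these cells, with values in $\varepsilon\mathbb Z\cap[-3/8,3/8]$;
- $\chi$ is an odd map from $\varepsilon\mathbb Z\cap[-3/4,3/4]$ to itself.

Then $\log|\mathcal G|=O(T^{1-2a}\log T)$. Rounding $f$ and $\psi$ toward zero gives a member within $7\varepsilon$ of $P_*$.

Level $\ell$ clips each member to $[-h_\ell,h_\ell]$. On its own rounds, it runs exponential weights with rate $1/8$ and square loss against $2o_t-1$. The weighted average $\widehat P_t$ is skew-symmetric.

**Post-serving test.** Let $\mathcal N$ be a minimal $(1/T)$-net of the ball of radius $2$ in $\mathbb R^d$, and let $\rho=\mathcal C+\sqrt{JT}$. In the manner of Yatracos (1985), define
$$\mathcal E_t=\Big\{\|\Theta\|\le1:\ \max_{v\in\mathcal N}\Big|\sum_{s\in\mathcal H_{t-1}}\operatorname{sgn}\langle v,\Delta z_s\rangle\,\big(o_s-g(\langle\Theta,\Delta z_s\rangle)\big)\Big|\le\rho\Big\}.$$
The *records* of a cell $Q$ are the vectors $z_{s,a_s}$ with $s\in\mathcal H_{t-1}$ and $x_{s,a_s}\in Q$. Let $\widehat z_i$ be the average record in the cell of $x_{t,i}$. A set $A\subseteq[K]$ passes at level $\ell$ if both conditions hold:

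- (a) the cell of each arm in $A$ has at least $m_\ell=\lceil J/\omega_\ell^2\rceil$ records;
- (b) $\mathcal E_t\neq\emptyset$, and $\langle\Theta-\Theta',\widehat z_i-\widehat z_j\rangle\le\eta_\ell/2$ for all $\Theta,\Theta'\in\mathcal E_t$ and $i,j\in A$.

The test then returns scores $s_i=\langle\widehat\Theta,\widehat z_i\rangle$ for any one $\widehat\Theta\in\mathcal E_t$.

**Label test.** Comparing all pairs of cells would cost a factor $N_\ell^2$. We instead use greedy spanners (Althöfer et al., 1993), stacked as in Koutis (2014).

Level $\ell$ keeps $k_\ell=\lceil4JV_\ell/\eta_\ell^2\rceil$ initially empty graphs on its cells. Each edge has a value, which changes sign when the edge is traversed backward. Put $J_\ell=J$ if $h_\ell^2\le\omega_\ell$, and $J_\ell=1$ otherwise. A path is *short* if it has between $0$ and $J_\ell$ edges. Two arms are *linked* if every graph has a short path between their cells.

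The set $A$ passes if some $b\in A$ is linked to all $i\in A$. In each graph, take a short path from the cell of $i$ to that of $b$ and sum its values. The score $s_i$ is the average of these $k_\ell$ sums.

**Algorithm 1 (TCE).** In each round $t$:

1. Set $A=[K]$ and $\ell=0$.
2. While $\ell<L$ and $A$ passes either test at level $\ell$, replace $A$ by $\{i\in A:s_i\ge\max_js_j-2\eta_\ell\}$ and increase $\ell$ by one.
3. If $\ell=L$, play any arm of $A$ against itself and end the round.
4. Otherwise add $t$ to the set $S_\ell$ of level-$\ell$ rounds and put $\nu=\sqrt{V_\ell/|S_\ell|}$. Draw $a_t,b_t$ independently from a distribution $w$ on $A$ satisfying
$$\sum_{j\in A}\widehat P_t(x_{t,i},x_{t,j})w_j+\frac\nu{w_i}=\nu|A|\qquad(i\in A).\tag{3}$$
5. If $a_t,b_t$ are not linked, add an edge from the cell of $a_t$ to that of $b_t$ in the first graph lacking a short path. Give it the value $\widehat P_t(x_{t,a_t},x_{t,b_t})$.
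6. Update the level-$\ell$ forecaster with $o_t$.

Equation (3) has a solution. By Brouwer's theorem, the map $w\mapsto\arg\max_q\{q^\top\widehat P_tw+\nu\sum_i\log q_i\}$ on the simplex has a fixed point. There the left side of (3) does not depend on $i$. Averaging it under $w$ gives $\nu|A|$, by skew-symmetry.

## 5. Regret Analysis

Call $A$ *$\ell$-valid* if it contains an optimal arm and all its arms are within $h_\ell$ of optimal. Write $\mathbb E_t$ for expectation given everything before the learner's draw in round $t$. Let $e_t=(\widehat P_t-P_*)(x_{t,a_t},x_{t,b_t})$.

**Lemma 5.1 (Validity and Forecast Error).** Under Assumptions 4.1–4.3, the following holds with probability at least $1-1/T$. Every set that TCE holds at level $\ell$ is $\ell$-valid, and $\sum_{t\in S_\ell}\mathbb E_te_t^2\le3V_\ell$ for all $\ell<L$.

**Theorem 5.2 (Regret Upper Bound).** Under Assumptions 4.1–4.3, TCE satisfies
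$$\mathbb ER_T=\widetilde O\big(T^{1-a}+\mathcal C+\mathbb E\Psi_\tau\big).$$

*Proof sketch.* At a level with accuracy $h$, clipping limits the effect of one flip to $O(h)$. So corruption costs about $\sqrt{n\mathcal Ch}$ over the $n$ rounds of that level. With $N\approx h^{-p}$, the post-serving test limits $n$ to about $n_\tau(N)$, apart from rounds costing $\widetilde O(T^{1-a}+\mathcal C)$. The label test separately limits the cost to about $N\mathcal C$.

**Theorem 5.3 (Minimax Lower Bound).** Fix a link satisfying Assumption 4.1 and any delay sequence $\tau$, even one known to the learner. For every algorithm, there is an instance satisfying Assumptions 4.2–4.3, with contexts fixed in advance, on which
$$\mathbb ER_T=\Omega\big(T^{1-a}+\mathcal C+\Psi_\tau\big).$$

Theorem 5.3 remains true under any fixed label delays, since a learner with prompt labels can simulate them.

**Corollary 5.4 (Limits of Additivity).** Consider either independent delays with integer mean $1\le\mu_\tau\le T$, or adversarial delays with $\sum_t\tau_t\le\Lambda$, where $1\le\Lambda\le T^2$. The minimax regret over each regime is as in Table 1. A bound of the form (1) is attainable for all $\mathcal C$ and $\mathcal D$ if and only if $p=1$ in the first regime, and if and only if $p\le2$ in the second.

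Our last result covers delayed labels and shows why Assumption 4.3 matters. Put $D_\tau=\max_NN^{-1/p}n_\tau(N)$, so that $\Psi_\tau\le\sqrt{\mathcal CD_\tau}$.

**Proposition 5.5.** Keep Assumptions 4.1–4.2, but let the law of the centered, bounded noise depend on the context.

1. Suppose labels have delays $\tau'$, also fixed before each draw. A variant of TCE has expected regret $\widetilde O(T^{1-a}+\mathcal C+\mathbb ED_\tau+\mathbb En_{\tau'}(1))$.
2. For the logistic link and any fixed $\tau$, the minimax regret is $\Omega(D_\tau)$, even with prompt labels and $\mathcal C=0$.

**Remark 5.6.** Taking $\tau=0$ gives the feedback model of Oh (2026). There part 1 yields (1) for arbitrary context sequences, and Theorem 5.3 shows that $T^{1-a}$ cannot be improved beyond logarithms.

Full proofs are in the supplementary material.

## 6. Conclusion and Discussion

With a nonparametric post-serving map, the costs of late logs and false labels cannot be assessed separately. Their joint cost is a geometric mean of the corruption budget and a measure of how long new contexts go unverified. It is capped by the cost of checking every region with labels alone.

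**Limitations.** The matching upper bound assumes prompt labels and a known $\mathcal C$. We have not determined the rate when both channels have arbitrary, different delays. TCE is not computationally efficient, and we do not optimize the dependence on $d$, $K$ or $\kappa$. The hard instances introduce contexts in bursts, so they do not rule out additivity for i.i.d. contexts. Nor do they rule it out for parametric maps.

# Supplementary Material

## A. Proof of Lemma 5.1

We use two standard supermartingale inequalities. Each holds for all partial sums at once with probability at least $1-\delta$.

- **(H)** If $\zeta_s$ is conditionally centered with range of length at most $2$, $u_s$ is predictable, and $\lambda>0$ is fixed, then $\sum u_s\zeta_s\le\frac\lambda2\sum u_s^2+\lambda^{-1}\log(1/\delta)$.
- **(M)** If $X_s\in[0,1]$ is adapted, then $\sum\mathbb E_sX_s\le2\sum X_s+2\log(1/\delta)$.

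For fixed $t$, the event $s\in\mathcal H_{t-1}$ is decided before the draw in round $s$. So both inequalities apply to sums over $\mathcal H_{t-1}$.

Appendices A and B invoke them $(JT)^{O(1)}$ times, indexed by rounds, levels, cells, coordinates and net points. Choose $\delta$ so that all hold together with probability at least $1-1/T$, and work on that event. Since $\log(1/\delta)=O(\log(JT))$, a large $c$ makes $J$ exceed any fixed multiple of $\log(1/\delta)$. It also gives $J\ge2\lceil\log_2N_\ell\rceil$. We drop the subscript $\ell$ when the level is clear.

### Step 1: Forecast error

Let $P^\circ$ be the clipped version of the member of $\mathcal G$ that approximates $P_*$. Sum over an initial segment of $S_\ell$, evaluating all functions at the played pairs. Put
$$u_s=\widehat P_s-P^\circ,\qquad X=\sum e_s^2,\qquad X^\circ=\sum(P^\circ-P_*)^2.$$

Square loss on $[-1,1]$ is $1/8$-exp-concave. Hence the forecaster's loss exceeds that of $P^\circ$ by at most $8\log|\mathcal G|$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Restoring one flipped label changes this difference by at most $4|u_s|\le8h$. With $\zeta_s=2l_s-1-P_*$, we obtain
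$$X-X^\circ\le8\log|\mathcal G|+8\,\mathcal Ch+2\sum u_s\zeta_s.$$
By (H) with $\lambda=1/4$, the last term is at most $\frac12(X+X^\circ)+8\log(1/\delta)$. Therefore
$$X\le3X^\circ+16\log(|\mathcal G|/\delta)+16\,\mathcal Ch.$$

If the sets used in these rounds were $\ell$-valid, then $|P_*|\le h$ on the played pairs. Clipping then does not increase the error, so $X^\circ\le49T^{1-2a}$ and
$$\sum e_s^2\le V.\tag{4}$$

### Step 2: Post-serving scores

Apply (H) with $\lambda=\sqrt{J/T}$ to the sums defining $\mathcal E_t$, with both signs and with $l_s$ in place of $o_s$. Corruption adds at most $\mathcal C$, so $\Theta_*\in\mathcal E_t$.

Next apply (H) with $\lambda=\omega/\sqrt d$ to each signed noise coordinate. In a cell with at least $m_\ell$ records, the average noise has norm at most $\omega$. Thus, under condition (a),
$$\|\widehat z_i-z^*(x_{t,i})\|\le2\omega.\tag{5}$$

Write $f_i=f(x_{t,i})$ and fix $b\in A$. If the test passes, then for all $i\in A$,
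$$|s_i-(f_i-f_b+s_b)|\le\eta/2+4\omega\le\eta.\tag{6}$$

### Step 3: Label scores

Assume that $A$ and the sets of all earlier level-$\ell$ rounds are $\ell$-valid. Take a short path with $r$ edges from the cell of arm $i$ to that of arm $b$. Let $(x_j,x_j')$ be the contexts that created its $j$th edge, in the order traversed. We claim that
$$\Big|\sum_{j\le r}P_*(x_j,x_j')-\psi(f_i-f_b)\Big|\le2(r+1)\omega\le\eta/8.$$

For $r\le1$ this holds because $\psi$ is $1$-Lipschitz. For $r\ge2$ we have $h^2\le\omega$. All $r+1$ arguments of $\psi$ have size at most $h$, so linearizing by (2) costs at most $(r+1)\omega$. The linear terms telescope, apart from $r+1$ within-cell differences of size at most $\omega$. This proves the claim.

The $k_\ell$ paths defining $s_i$ use at most $k_\ell J$ edges, created in distinct rounds. Cauchy–Schwarz and (4) give
$$|s_i-\psi(f_i-f_b)|\le\eta/8+\sqrt{JV/k_\ell}\le\eta.\tag{7}$$

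### Step 4: Induction

The set $[K]$ is $0$-valid. In both (6) and (7), $s_i$ is within $\eta$ of an increasing function of $f_i$ with slope at least $2\kappa$. So an optimal arm survives elimination, and every survivor has gap at most $4\eta/(2\kappa)=h/2$.

Induction over rounds, and over levels within a round, proves validity. Hence (4) holds for all of $S_\ell$. Applying (M) to $e_t^2/4$ completes the proof. ∎

## B. Proof of Theorem 5.2

Rounds reaching level $L$ cost at most $Th_L\le T^{1-a}$ in total. Fix $\ell<L$, so that $h\ge T^{-a}$. Let $n$ be the final size of $S_\ell$, and let $N=\lfloor h^{-p}\rfloor$. Then $h\le N^{-1/p}$ and $N_\ell\lesssim N$.

### Step 1: Regret in terms of $n$

Let $t\in S_\ell$ and let $i\in A$ be optimal. By (2), (3) and the inequality $u\le\nu/w_i+w_iu^2/(4\nu)$,
$$2\kappa\,\mathbb E_tr_t\le\sum_jP_*(x_{t,i},x_{t,j})w_j\le\nu K+\frac{\mathbb E_te_t^2}{4\nu}.$$
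On the $j$th round of $S_\ell$ we have $\nu=\sqrt{V/j}$. Lemma 5.1 therefore gives
$$\sum_{t\in S_\ell}\mathbb E_tr_t\lesssim\sqrt{nV}.\tag{8}$$
Equation (3) also shows that, throughout $S_\ell$, every arm of $A$ has probability at least $q$, where
$$1/q=K+h\sqrt{n/V}.$$

Both tests fail in every round of $S_\ell$. We use this to bound $n$ in two ways.

### Step 2: Rounds in which (a) fails

For a cell $Q$, consider the rounds of $S_\ell$ in which $Q$ contains an arm of $A$ and has fewer than $m_\ell$ records. Let $t_Q$ be the last of them. Each lies in $\mathcal B_{t_Q}$ or in $\mathcal H_{t_Q-1}$.

In each such round, the first arm falls in $Q$ with probability at least $q$. Since $Q$ has fewer than $m_\ell$ records at time $t_Q$, (M) shows that at most $3m_\ell/q$ of these rounds lie in $\mathcal H_{t_Q-1}$. Taking the union over cells, the number of rounds in which (a) fails is at most
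$$n_\tau(N_\ell)+3N_\ell m_\ell/q\lesssim n_\tau(N)+h^{-p-2}/q.\tag{9}$$

### Step 3: Rounds in which (a) holds and (b) fails

Call these rounds *wide*. Define the seminorm
$$G_t(v)=\sum_{s\in\mathcal H_{t-1}}\mathbb E_s\big|\langle v,z^*(x_{s,a_s})-z^*(x_{s,b_s})\rangle\big|\le T\|v\|.$$

Take $u=\Theta-\Theta'$ with $\Theta,\Theta'\in\mathcal E_t$, and let $v\in\mathcal N$ be within $1/T$ of $u$. Subtracting the two constraints indexed by $v$ and using the mean value theorem gives
$$\kappa\sum_{s\in\mathcal H_{t-1}}|\langle v,\Delta z_s\rangle|\le2\rho+1.$$
By Jensen's inequality over the noise and (M),
$$G_t(u)\le\rho':=2(2\rho+1)/\kappa+J+1.$$

Thus $\mathcal E_t-\mathcal E_t$ lies in $\mathcal U_t=\{u:\|u\|\le2,\ G_t(u)\le\rho'\}$. These symmetric convex bodies decrease with $t$ and contain the ball of radius $1/T$.

Split time greedily into maximal epochs $[t_0,t_1]$ with $\operatorname{vol}\mathcal U_{t_1}>\frac12\operatorname{vol}\mathcal U_{t_0}$. There are at most $1+d\log_2(2T)$ epochs. Fix one.

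For a wide round $s$ in the epoch, (5) gives distinct $i,j\in A$ such that $v_s=z^*(x_{s,i})-z^*(x_{s,j})$ satisfies
$$\gamma_s:=\max_{u\in\mathcal U_{t_0}}\langle u,v_s\rangle\ge\eta/2-8\omega\ge\eta/4.$$
Both $i$ and $j$ have probability at least $q$. Conditioning on $b_s$ and using the triangle inequality, the $s$th summand of $G$ at any $u$ is at least $q|\langle u,v_s\rangle|$.

Let $U$ be uniform on $\mathcal U_{t_0}$. By Brunn's theorem, the central section of a symmetric convex body is the largest among parallel sections. The body contains a double cone over that section, so the density of $\langle U,v_s\rangle$ is at most $d/(2\gamma_s)$. Hence
$$\Pr\big(|\langle U,v_s\rangle|\le\eta/(16d)\big)\le1/4.$$
Since $\Pr(U\in\mathcal U_{t_1})>1/2$, it follows that
$$\rho'\ge\mathbb E_U\big[G_{t_1}(U)\,\mathbf 1\{U\in\mathcal U_{t_1}\}\big]\ge\frac{q\eta}{64d}\,\#\{\text{wide }s\in[t_0,t_1]\cap\mathcal H_{t_1-1}\}.$$

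The epoch's other rounds lie in $\mathcal B_{t_1}$. So there are $\widetilde O(n_\tau(1)+\rho/(hq))$ wide rounds in all. Together with (9),
$$n\lesssim n_\tau(N)+(h^{-p-2}+\rho/h)/q.\tag{10}$$

### Step 4: Failure of the label test

In each round of $S_\ell$, every $b\in A$ has an unlinked partner in $A$. An edge is therefore added with probability at least $q$.

Each graph is simple and has no cycle of length at most $J_\ell+1$. We claim that it has $\widetilde O(N)$ edges.

- If $J_\ell=1$, then $h>\kappa/(128J)$, so $N_\ell^2=\widetilde O(1)$.
- If $J_\ell=J$, a graph with more than $2N_\ell$ edges has a subgraph of minimum degree at least $3$. Breadth-first search in that subgraph finds a cycle of length at most $2\lceil\log_2N_\ell\rceil\le J$, which is impossible.

By (M),
$$n\lesssim k_\ell N/q\lesssim NVh^{-2}/q.\tag{11}$$

### Step 5: Combining the bounds

Suppose $n\lesssim n_0+W/q$. Substituting for $q$ and solving the quadratic inequality in $\sqrt n$ gives
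$$\sqrt{nV}\lesssim\sqrt{n_0V}+\sqrt{WV}+hW\lesssim\sqrt{n_0V}+V/h+hW.$$

If $\mathcal Ch\le T^{1-2a}$, then $\sqrt{nV}\le\sqrt{TV}\lesssim T^{1-a}$. Otherwise $V\lesssim\mathcal Ch$. In that case (10) and (11) give, respectively,
$$\sqrt{nV}\lesssim\sqrt{\mathcal Ch\,n_\tau(N)}+\mathcal C+h^{-p-1}+\rho,\qquad\sqrt{nV}\lesssim N\mathcal C.$$
Here $h^{-p-1}\le T^{1-a}$ and $\rho\lesssim\mathcal C+T^{1-a}$. So in both cases $\sqrt{nV}\lesssim T^{1-a}+\mathcal C+\Psi_\tau$.

Now sum (8) over levels and take expectations. The failure event contributes at most $1$. ∎

## C. Proof of Theorem 5.3

It suffices to prove each of the three terms on a separate family of instances.

For $N\ge1$, put $h=c_0N^{-1/p}$ with a small constant $c_0\le1/8$. Then $\mathcal X$ contains points $x_0,\dots,x_N$ with $\|x_i-x_j\|^\beta\ge2h$ for $i\ne j$. Give $x_0$ the value $v_0=0$, and each other point a value $v_i=\pm h$. The function $\min_i(v_i+\|x-x_i\|^\beta)$, clipped to $[-h,h]$, interpolates these values and satisfies Assumption 4.2.

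In Steps 1, 3 and 4 this function is the first coordinate of $\phi_*$. The other coordinates vanish, and $\Theta_*$ is the unit vector selecting that coordinate. To *offer* $x_i$ means to give one arm the context $x_i$ and all others the context $x_0$. In unused rounds every arm has context $x_0$.

### Step 1: The term $T^{1-a}$

Take $N=\lceil T^{1-2a}\rceil$ and independent uniform signs. Offer each of $x_1,\dots,x_N$ for $m=\lfloor T/N\rfloor$ rounds, with no corruption. Give the first noise coordinate the density $8\cos^2(4\pi u)$ on $[-1/8,1/8]$, and set the others to zero.

Reveal all post-serving contexts after each round. This only helps the learner, and the labels then carry no further information.

The square root of the density is Lipschitz, so its shifts by $\pm h$ have squared Hellinger distance $O(h^2)$. Since $mh^2\le c_0^2$, a small $c_0$ makes the total variation distance between their $m$-fold products at most $1/2$. In each offering round, each selected arm is therefore suboptimal with probability at least $1/4$. The Bayes regret is at least $hmN/4=\Omega(T^{1-a})$.

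### Step 2: The term $\mathcal C$

Take $\phi_*=0$, no noise, and $\Theta_*=\pm(\mathbf e,0)$ with a uniform sign, where $\mathbf e$ is a unit vector. Give one arm the context $\mathbf e/4$ and the others the context $0$. Report $o_t=1$ in the first $\mathcal C$ rounds. These rounds reveal nothing about the sign, so the Bayes regret is at least $\mathcal C/8$.

### Step 3: The interaction instance

Let $N$ attain the maximum in $\Psi_\tau$. We may assume $\mathcal C\ge1$. Note that
$$\sqrt{\mathcal CN^{-1/p}\min\{N,T\}}\le\sqrt{\mathcal CT^{1-1/p}}\le\mathcal C+T^{1-a}.\tag{12}$$
So Steps 1 and 2 suffice if $n_\tau(N)<2N$. Otherwise put
$$m=\lfloor n_\tau(N)/(2N)\rfloor\ge n_\tau(N)/(4N).$$

Take $N$ sets $\mathcal B_t$ attaining $n_\tau(N)$, make them disjoint, and cut each into groups of $m$ rounds. At most $Nm\le n_\tau(N)/2$ rounds are left over, so there are at least $N$ groups. No post-serving context from a group arrives before the group's last decision.

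Fix positive integers $k,M$ with $kM\le N$. Index $kM$ of the groups as $G_{ij}$, and $kM$ of the points other than $x_0$ as $x_{ij}$, for $i\in[k]$ and $j\in[M]$. Offer $x_{ij}$ during $G_{ij}$, without noise. *Block $i$* is $\bigcup_jG_{ij}$.

Draw $I_1,\dots,I_k$ independently. Each is $0$ with probability $1/2$, and otherwise uniform on $[M]$. Give $x_{ij}$ the value $+h$ if $I_i=j$, and $-h$ otherwise. The blocks are independent so that discovering one attack tells the learner nothing about the others.

The adversary acts only in groups with $I_i=j$. Whenever $x_{ij}$ beats $x_0$ there, it flips the label with probability $1-g(-h)/g(h)$. It stops acting in that group after $\lfloor\mathcal C/k\rfloor$ flips, so its budget is never exceeded.

Until the adversary stops, $x_{ij}$ is reported to win with probability $g(-h)$, exactly as if its value were $-h$. Each duel uses a flip with probability at most $g(h)-g(-h)\le h$.

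### Step 4: Regret in one block

Fix $i$ and condition on all $I_{i'}$ with $i'\ne i$. Let $\mathbb P_j$ be the law of the interaction when $I_i=j$. Let $X_j$ count the rounds of $G_{ij}$ whose pair contains $x_{ij}$. Put
$$u_j=\mathbb E_{\mathbb P_0}X_j,\qquad\bar u=\frac1M\sum_ju_j.$$
Under $\mathbb P_0$, the block's expected regret is at least $hM\bar u/2$. Under $\mathbb P_j$ with $j\ge1$, it is at least $h(m-\mathbb E_{\mathbb P_j}X_j)$.

Let $\mathbb P_j'$ be $\mathbb P_j$ with the cap on flips in $G_{ij}$ removed. Up to the last decision in $G_{ij}$, the learner's view has the same law under $\mathbb P_j'$ and $\mathbb P_0$, for three reasons:

- the point $x_{ij}$ appears only in this group;
- the group's post-serving contexts have not arrived;
- the reported labels have the same conditional laws.

Hence, under $\mathbb P_j'$, the count $X_j$ has mean $u_j$, and the number of flips in the group has mean at most $hu_j$.

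Couple $\mathbb P_j$ and $\mathbb P_j'$ so that they agree unless that number exceeds $\mathcal C/k$. Markov's inequality gives
$$\mathbb E_{\mathbb P_j}X_j\le u_j+m\,\frac{khu_j}{\mathcal C}.$$

There are two cases.

- If $\bar u\ge\frac14\min\{m,\mathcal C/(kh)\}$, the event $I_i=0$ contributes Bayes regret at least $\frac1{16}\min\{hm,M\mathcal C/k\}$.
- Otherwise $\mathbb E_{\mathbb P_j}X_j\le m/2$ on average over $j$, and the event $I_i\ne0$ contributes at least $hm/4$.

Summing over blocks, the Bayes regret is at least
$$\tfrac1{16}\min\{khm,\ M\mathcal C\}.\tag{13}$$

### Step 5: Choosing the blocks

Let $Y=hmN\ge\frac{c_0}4N^{-1/p}n_\tau(N)$. If $Y\le\mathcal C$, then $\Psi_\tau=O(\mathcal C)$ and Step 2 suffices. Otherwise take
$$M=\min\big\{N,\lfloor\sqrt{Y/\mathcal C}\rfloor\big\},\qquad k=\lfloor N/M\rfloor.$$
Then $khm\ge Y/(2M)\ge\frac12\sqrt{\mathcal CY}$ and $M\mathcal C\ge\min\{N\mathcal C,\frac12\sqrt{\mathcal CY}\}$. So (13) is $\Omega(\Psi_\tau)$. ∎

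## D. Proof of Corollary 5.4

The first two rows of Table 1 follow from the definition of $\Psi_\tau$ and from (12), which holds for every $N$.

**Stochastic delays.** Markov's inequality gives $\mathbb E|\mathcal B_t|\le1+\mu_\tau\sum_{j<T}1/j$. By Chernoff's bound, with probability at least $1-1/T$, we have $n_\tau(N)\lesssim\min\{T,N\mu_\tau\}$ for all $N$. Constant delays attain this order.

**Adversarial delays.** Any $j$ rounds in one set $\mathcal B_t$ have total delay at least $\binom j2$. Cauchy–Schwarz then gives $n_\tau(N)\le N+\sqrt{2N\Lambda}$, and the term $N$ is harmless by (12).

Conversely, use $N$ consecutive intervals of length $\lfloor\min\{T/N,\sqrt{\Lambda/N}\}\rfloor$, each released at its end. This respects the budget. Combined with $n_\tau(N)\ge\min\{N,T\}$, it gives $n_\tau(N)\ge\frac12\min\{T,\sqrt{N\Lambda}\}$.

**Optimizing $N$.** Put $\theta=1$ in the stochastic regime and $\theta=1/2$ in the adversarial regime. We must maximize
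$$\min\Big\{N\mathcal C,\ \sqrt{\mathcal C\mathcal DN^{\theta-1/p}},\ \sqrt{\mathcal CTN^{-1/p}}\Big\}.$$
Rounding $N$ changes only constants. The first and third expressions meet at some $N\ge1$, with value $\Psi_\infty$.

If $\theta p\ge1$, the second expression is nondecreasing. It meets the third at $N=(T/\mathcal D)^{1/\theta}$. The maximum is therefore
$$\min\Big\{\Psi_\infty,\ \sqrt{\mathcal CT(\mathcal D/T)^{1/(\theta p)}}\Big\}.$$

If $\theta=1/2$ and $p<2$, the second expression decreases. It meets the first at $N=(\sqrt\Lambda/\mathcal C)^{2p/(3p+2)}$, which gives the last row of the table. If this $N$ is below $1$, both that row and the maximum are at most $\mathcal C$.

**Additivity.** When $\theta p\le1$, the additional regret is at most a weighted geometric mean of $\mathcal C$ and $\mathcal D$, so (1) holds. When $\theta p>1$, take $\mathcal C=\mathcal D=\lceil T^{1-a}\rceil$. The additional regret has order $T^{1-ab}$, where
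$$b=\max\Big\{\frac{p+1}{2p+1},\ \frac12+\frac1{2\theta p}\Big\}<1.$$
This exceeds (1) by a power of $T$. ∎

## E. Proof of Proposition 5.5

**Part 1.** Remove the forecaster and the label test, and let $w$ be uniform on $A$. Form $\mathcal E_t$ and $G_t$ from the rounds whose label and post-serving contexts have both arrived.

Steps 2 and 4 of Appendix A, and Steps 2 and 3 of Appendix B, use only that the noise is bounded and conditionally centered. They apply with $q=1/K$. At the end of an epoch, at most $n_\tau(1)+n_{\tau'}(1)$ rounds are incomplete. Thus
$$n\lesssim n_\tau(N)+n_{\tau'}(1)+h^{-p-2}+\rho/h.$$
By validity, the level's regret is at most $hn$. Since $hn_\tau(N)\le D_\tau$, summing over levels proves the bound.

**Part 2.** Let $\epsilon_0$ equal $1/8$ with probability $1/3$, and $-1/16$ otherwise. It is centered. Strict concavity of the logistic function on the positive axis, together with its symmetry, gives $\mathbb Eg(\epsilon_0)<1/2$.

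For all sufficiently small $h>0$, we therefore have $\mathbb Eg(h+\epsilon_0)<1/2<g(h)$. So some mixture $\epsilon$ of $\epsilon_0$ and $0$ satisfies $\mathbb Eg(h+\epsilon)=1/2$.

Use the points and parameter of Appendix C, with $c_0$ small enough. Let the first post-serving coordinate be $0$ at $x_0$ and $\sigma_j(h+\epsilon)$ at $x_j$, where the $\sigma_j$ are independent uniform signs. Take $N$ sets $\mathcal B_t$ attaining $n_\tau(N)$, make them disjoint, and offer $x_j$ during the $j$th set.

Until its post-serving contexts arrive, every label is a fair coin under either sign. Decisions in the $j$th set are thus independent of $\sigma_j$, and the Bayes regret is $hn_\tau(N)/2$. Maximizing over $N$ gives $\Omega(D_\tau)$. ∎
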